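# Nonlocal Priors for Variable Fusion on Graphs: A Treewidth Dichotomy and the Hardness of Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The fusion-pMOM prior of Miyake, Okazaki and Kawano is a slab distribution that vanishes when a coefficient is zero or two neighboring coefficients coincide. For covariates arranged on a line, its normalizing constant has a closed form. We ask for which other neighborhood graphs this constant can be computed, and we answer the question for every family of graphs of bounded degree. If the treewidth is bounded, the constant of every model can be computed exactly in polynomial time. Otherwise it is NP-hard to approximate within a factor $\exp(k^{1-\epsilon})$, where $k$ is the model dimension. Sampling does not avoid the difficulty. On planar graphs, it is NP-hard to approximate a posterior inclusion probability within $1/2-\epsilon$, even when the design is orthogonal and two known models carry almost all of the posterior mass. The reason is that, on suitable planar graphs, one draw from the prior reveals a maximum independent set. We also give an approximation scheme for nearly bipartite models, and a modified slab that needs no global constant and retains the convergence rates of the Bayes factors.

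## 1 Introduction

In many regression problems the covariates are attached to locations, such as positions on a chromosome, pixels of an image or districts on a map. Neighboring covariates often have the same effect, and variable fusion exploits this by giving them a common coefficient. The fused lasso (Tibshirani et al., 2005) does so with a penalty on adjacent differences. Its objective remains convex when the line is replaced by an arbitrary graph.

Miyake, Okazaki and Kawano (2026) treated fusion and selection on a line by Bayesian model averaging (BMA). Their slab, the fusion-pMOM prior, is a nonlocal prior in the sense of Johnson and Rossell (2010). It multiplies a Gaussian density by the squares of the coefficients and of their adjacent differences. Its normalizing constant varies with the model and therefore enters every Bayes factor. They obtained this constant from a two-term recursion, and suggested general graphs and multidimensional adjacency as an extension. The density extends in an obvious way. In this study, we ask on which graphs it can still be normalized, and whether BMA can proceed when it cannot.

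The constant is a Gaussian moment of a product of squared linear forms. General formulas for such moments have exponentially many terms (Kan, 2008). For complex Gaussian vectors, the moments are permanents of positive semidefinite matrices, which are hard to approximate (Meiburg, 2023; Ebrahimnejad, Nagda and Oveis Gharan, 2024). Those reductions are free to choose the linear forms and to repeat them. In the fusion-pMOM prior, each form is a coordinate or a difference of two coordinates, and it occurs once.

A second line of work concerns graphical models. Chandrasekaran, Srebro and Harsha (2008) studied unbounded treewidth as a cause of hardness when the potentials may be chosen freely. For one fixed potential, treewidth need not be decisive: the Ising model without external field is solvable on all planar graphs (Barahona, 1982). Goldberg, Jerrum and McQuillan (2015) proved planar inapproximability for the hard-core model with a sufficiently large activity, by a reduction from maximum independent set. We reduce from the same problem. However, the fusion-pMOM prior is symmetric under a global change of sign and has no activity or interaction parameter, so all of the hardness must come from the shape of the graph.

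We make three contributions.

1. For neighborhood graphs of bounded degree, we show that the normalizing constants are exactly computable if the treewidth is bounded, and NP-hard to approximate otherwise.
2. We show that the hardness reaches the posterior, already for orthogonal designs and for the comparison of two nested models. It therefore also applies to algorithms that never evaluate the constant.
3. We give an approximation scheme for nearly bipartite models, and a slab with the same zeros whose density can be evaluated on every graph.

Section 2 fixes the notation and quotes the results that we use. Section 3 gives the construction behind the lower bounds, and Section 4 states the main theorems. Section 5 contains the two positive results, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

This section defines the prior on a general graph and collects background on graphs and complexity.

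### 2.1 Model Setting and Notation

Consider $y=X\theta+\varepsilon$, where $X$ is an $n\times p$ matrix and $\varepsilon\sim\mathrm N(0,\sigma^2I_n)$. A simple graph $H$ on $\{1,\dots,p\}$ specifies which covariates are neighbors. A *model* $\delta$ is a collection of disjoint nonempty sets of covariates, called *blocks*, each of which is connected in $H$. Its *block graph* $G_\delta$ has one vertex for each block, and two blocks are adjacent if some edge of $H$ joins them.

Let $G$ be a graph with $k$ vertices, let $Z\sim\mathrm N(0,I_k)$, and let $\phi_k$ be the density of $Z$. Define

$$
Q_G(\beta)=\prod_{v\in V(G)}\beta_v^2\prod_{uv\in E(G)}(\beta_u-\beta_v)^2,\qquad
\Phi(G)=\mathrm E\,Q_G(Z),\qquad
\pi_G(\beta)=\frac{Q_G(\beta)\phi_k(\beta)}{\Phi(G)}. \tag{2.1}
$$

Since $Q_G$ has integer coefficients, $\Phi(G)$ is a positive integer.

Under the model $\delta$, we draw $\beta\sim\pi_{G_\delta}$, set $\theta_i=\sigma\beta_B$ when $i$ lies in the block $B$, and set the remaining coefficients to zero. The variance $\sigma^2$ has a fixed inverse gamma prior $\mathrm{IG}(a_0,b_0)$, and all models have equal prior probability. When $H$ is a path, this is the specification of Miyake et al. (2026). They showed that the path $P_k$ on $k$ vertices has

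$$
\Phi(P_k)=\frac{(3+\sqrt{15})^k-(3-\sqrt{15})^k}{2\sqrt{15}}. \tag{2.2}
$$

### 2.2 Graphs and Complexity

The block graphs of $H$ are exactly its *induced minors*, the graphs obtained by deleting vertices and contracting edges. To *eliminate* a vertex is to join its neighbors pairwise and then delete it. A graph has *treewidth* at most $w$ if its vertices can be eliminated in an order in which each has at most $w$ neighbors when its turn comes. Treewidth does not increase on passing to an induced minor. It is bounded for trees, cycles and strips of fixed width, and unbounded for square grids.

We write $\alpha(\Gamma)$ for the size of a maximum independent set of a graph $\Gamma$. NP-hardness refers to polynomial-time Turing reductions. An NP-hard problem has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$. A fully polynomial randomized approximation scheme (FPRAS) attains relative error $\epsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$.

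We use the following published results.

- **(F1)** Computing $\alpha(\Gamma)$ is NP-hard for planar graphs of maximum degree at most three (Garey and Johnson, 1977).
- **(F2)** For all $m$ and $d$, every graph of maximum degree at most $d$ and sufficiently large treewidth has the $m\times m$ grid as an induced minor (Korhonen, 2023, Theorem 1).
- **(F3)** A planar graph of maximum degree at most four can be drawn, in polynomial time, in a square grid of polynomial size. Vertices are drawn as grid points and edges as internally disjoint grid paths (Valiant, 1981; Tamassia and Tollis, 1989).
- **(F4)** In a graph with nonnegative integer edge weights, let the weight of a matching be the product of its edge weights, and let $\mu_i$ be the total weight of the matchings with $i$ edges. The sequence $(\mu_i)$ is log-concave (Heilmann and Lieb, 1972). The sum $\sum_i\mu_i$ has an FPRAS when the weights are given in unary (Jerrum and Sinclair, 1989).

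The letter $C$ denotes a positive constant that may change between occurrences. It depends at most on $a_0$ and $b_0$.

## 3 Encoding Independent Sets in the Prior

In this section, we construct graphs on which the fusion-pMOM prior concentrates near the solutions of a combinatorial problem.

Let $\Gamma$ have $N$ vertices and maximum degree at most three, and let $M\ge2$ be an integer. A *hub* is a new vertex with $5M$ new leaves attached to it. The graph $G(\Gamma,M)$ is built on the vertices of $\Gamma$ in two steps.

1. Replace each edge $uv$ by $M$ paths $u$–hub–$v$ and $M$ paths $u$–hub–hub–$v$.
2. Attach $2M(3-\deg_\Gamma v)$ further hubs to each vertex $v$ of $\Gamma$, each by a single edge.

All hubs are distinct. The result is a simple graph with at most $37NM^2$ vertices and maximum degree $6M$. It is planar whenever $\Gamma$ is planar.

The idea is as follows. The leaves hold the value of a hub near $\pm c$, where $c^2\approx10M$. Write $\beta_u=cx$ and $\beta_v=cx'$. Apart from factors that involve one variable only, a short path contributes approximately $1+\rho$ to the density and a long path approximately $1-\rho$, where

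$$
\rho=\frac{4xx'}{(1+x^2)(1+x'^2)},\qquad \rho^2=h(x^2)h(x'^2),\qquad h(t)=\frac{4t}{(1+t)^2}. \tag{3.1}
$$

In the product $1-\rho^2$ the signs cancel. What remains penalizes two neighbors for both having magnitude comparable to $c$. Meanwhile, the one-variable factors reward each vertex for having $x^2$ near $1/5$. The size of that reward is $\gamma M$ on the logarithmic scale, where

$$
\gamma=6\log(6/5)-1=0.0939\ldots
$$

The next proposition makes this description precise.

**Proposition 1 (The prior finds a maximum independent set).** *Let $G=G(\Gamma,M)$ and $\beta\sim\pi_G$. There are explicit positive numbers $c$ and $K$, depending only on $M$, $N$ and $|E(\Gamma)|$, with the following properties.*

*(i) $\;|\log\Phi(G)-\log K-\gamma M\alpha(\Gamma)|\le CN\log M$.*

*(ii) The set $\{v\in V(\Gamma):h(\beta_v^2/c^2)\ge2\gamma\}$ is a maximum independent set of $\Gamma$ with probability at least $1-CN^2(\log M)/M$.*

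*(iii) If $u\in V(\Gamma)$ lies in no maximum independent set, then $\mathrm E\beta_u^2\le CN\log M$. If $u$ lies in every maximum independent set and $M\ge CN\log M$, then $\mathrm E\beta_u^2\ge M/5$.*

*The numbers $c$ and $\log K$ can be evaluated in time polynomial in $M$, $N$ and the number of digits required.*

The proof is in Appendix A.

## 4 Theoretical Properties

We first consider the normalizing constants. BMA on $H$ uses $\Phi(G_\delta)$ for all models $\delta$, so the relevant inputs are all block graphs of $H$.

**Theorem 1 (Treewidth dichotomy).** *Let $\mathcal H$ be a family of graphs of bounded maximum degree. Consider the problem of computing $\Phi(G)$, where the input $G$ is a block graph, with $k$ vertices, of some member of $\mathcal H$.*

*(a) If the members of $\mathcal H$ have treewidth at most a constant $w$, then $\Phi(G)$ can be computed exactly in time $k^{O(w+1)}$.*

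*(b) If their treewidth is unbounded, then for every $\epsilon\in(0,1)$ it is NP-hard to approximate $\Phi(G)$ within a factor $\exp(k^{1-\epsilon})$. This holds even if $G$ is required to be planar.*

The proof is in Appendix B. Part (a) is variable elimination, and extends the recursion behind (2.2). Part (b) shows that nothing else helps at bounded degree. It covers the square, triangular, hexagonal and cubic lattices.

The degree assumption cannot be dropped. The block graphs of a complete graph are complete, and Andréief's identity gives $\Phi(G)=k!\,\det(\mathrm EZ_1^{\,i+j+2})_{i,j=0}^{k-1}$ for the complete graph $G$ on $k$ vertices.

Without planarity, the factor in (b) can be made exponential. It is NP-hard to approximate $\alpha(\Gamma)$ within some fixed relative error on cubic graphs (Alimonti and Kann, 2000), and these graphs have $\alpha(\Gamma)\ge N/4$. Proposition 1(i) with a large constant $M$ then gives a constant $c_0>0$ such that approximating $\Phi$ within $e^{c_0k}$ is NP-hard on graphs of maximum degree $6M$.

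Theorem 1 does not by itself rule out BMA. A sampler needs only ratios of constants, and auxiliary-variable methods avoid even those (Møller et al., 2006; Murray, Ghahramani and MacKay, 2006). The next theorem therefore concerns the posterior directly.

**Theorem 2 (Hardness of inclusion probabilities).** *Fix $\epsilon\in(0,1/2)$. In each of the following settings, it is NP-hard to approximate $P(\theta_j\ne0\mid y)$ within additive error $1/2-\epsilon$.*

*(a) The graph $H$ is planar and the input is $(H,X,y,j)$. Here $X$ has entries $\pm1$, $X^\top X=nI_p$, and $n$ is bounded by a polynomial in $p$.*

*(b) The graph $H$ is a square grid and $X^\top X=nI_p$. The data are supplied through $n$, the least squares estimate and the residual sum of squares, all written in binary.*

*Both statements remain true if the input also names two models that differ only by the block $\{j\}$ and together have posterior probability at least $1-\epsilon$.*

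The proof is in Appendix C. The constant answer $1/2$ has error at most $1/2$, so the bound is the strongest possible. It follows that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler comes within total variation distance $1/2-\epsilon$ of the posterior on all such inputs.

The usual sources of difficulty in variable selection are absent from these instances. The covariates are orthogonal, and no search over models is needed. In the posterior odds (C.3), every factor is explicit except one second moment of the prior.

## 5 Computational Algorithms

This section gives two positive results. Both are proved in Appendix D.

### 5.1 Nearly Bipartite Block Graphs

The graph $G(\Gamma,M)$ contains many cycles of length five. Many odd cycles are in fact necessary for hardness.

**Proposition 2.** *For each fixed $r\ge0$, there is an FPRAS for $\Phi(G)$ on the graphs that become bipartite after the deletion of at most $r$ edges.*

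For $r=0$, a change of signs and Wick's formula express $\Phi(G)$ as a weighted count of perfect matchings. That case can therefore also be deduced from the recently announced FPRAS for perfect matchings in general graphs (OpenAI, 2026). Our proof needs only (F4). It follows the approach of Jerrum and Sinclair (1989) by bounding the weight of near-perfect matchings, and the same estimate controls the cancellation that occurs for $r>0$.

On a square grid, every model whose blocks are single covariates has a bipartite block graph. Thus the hard constants on the grid arise only when covariates are fused.

### 5.2 A Sequentially Normalized Slab

The nonlocal property does not require a global constant. Order the vertices of $G$ in any fixed way, and set

$$
\widetilde\pi_G(\beta)=\frac{Q_G(\beta)\phi_k(\beta)}{\prod_vN_v(\beta)},\qquad
N_v(\beta)=\int z^2\prod_{u<v,\ uv\in E(G)}(z-\beta_u)^2\,\phi_1(z)\,dz. \tag{5.1}
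$$

This is the usual factorization of a directed graphical model. Each $N_v$ is found in polynomial time by expanding a polynomial in one variable.

**Proposition 3.** *For every graph $G$, $\widetilde\pi_G$ is a probability density, and $\widetilde\pi_G/\pi_G$ extends to a positive, bounded and continuous function.*

*Suppose further that $H$ and the true parameters are fixed, and that $X^\top X/n$ has a positive definite limit. Let $\delta_t$ be the smallest model containing the true coefficients. Let $\mathrm{BF}_\delta$ and $\widetilde{\mathrm{BF}}_\delta$ be the Bayes factors of $\delta$ against $\delta_t$ under (2.1) and (5.1), respectively. Then $\widetilde{\mathrm{BF}}_\delta=O_p(1)\,\mathrm{BF}_\delta$ for every $\delta$.*

Every fixed-$p$ upper bound on the rate of a fusion-pMOM Bayes factor therefore carries over to (5.1). The price is that the slab depends on the chosen order.

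## 6 Conclusion

We determined where the fusion-pMOM prior can be normalized among neighborhood graphs of bounded degree: unless $\mathrm{NP}=\mathrm{RP}$, this is possible exactly when the treewidth is bounded. On planar graphs, the normalizing constant alone makes posterior inclusion probabilities NP-hard to approximate. The slab (5.1) removes this obstacle, although we make no claim about the mixing time of samplers that use it.

The lower bounds concern worst cases. The planar block graphs used here have vertices of large degree, and Theorem 2(b), unlike Theorem 2(a), uses an exponentially large sample size. Whether hardness persists for planar block graphs of bounded degree, or on the grid with polynomial $n$, remains open.

## Appendix A: Proof of Proposition 1

### A.1 Integrating Out the Hubs

A leaf attached to a vertex with value $z$ integrates to

$$
\int w^2(w-z)^2\phi_1(w)\,dw=z^2+3. \tag{A.1}
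$$

A vertex with $L$ leaves therefore has weight $z^2(z^2+3)^L\phi_1(z)$. Let $T_L$ be the integral of this weight, let $\mathrm E_L$ denote expectation under the normalized weight, and put $c_L^2=\mathrm E_Lz^2$.

**Lemma 1.** *For all $L\ge0$, we have $2L\le c_L^2\le2L+3$ and $\mathrm E_Lz^4\le(2L+5)c_L^2$.*

*Proof.* The logarithmic derivative of the weight is $2/z+2Lz/(z^2+3)-z$. Integration by parts against $z$ and $z^3$ gives

$$
c_L^2=3+2L\,\mathrm E_L\frac{z^2}{z^2+3},\qquad
\mathrm E_Lz^4=5c_L^2+2L\,\mathrm E_L\frac{z^4}{z^2+3}.
$$

Both upper bounds follow. Since $T_L=(c_{L-1}^2+3)T_{L-1}$, we have $\mathrm E_L(z^2+3)^{-1}=(c_{L-1}^2+3)^{-1}$. Hence

$$
c_L^2=2L+3-\frac{6L}{c_{L-1}^2+3},\qquad c_0^2=3.
$$

If $c_{L-1}^2\ge2L-2$, the fraction is less than three. The lower bound follows by induction. ∎

Take $L=5M$, $T=T_L$ and $c=c_L$. The recursions above, with $T_0=1$, compute $T$ and $c^2$ exactly in polynomial time. The rescaled hub value $\xi=z/c$ is symmetric, and Lemma 1 gives

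$$
10M\le c^2\le10M+3,\qquad \mathrm E\xi^2=1,\qquad \mathrm E\xi^4=1+\eta,\qquad 0\le\eta\le\frac1{2M}.
$$

Write $\beta_v=cx_v$ for $v\in V(\Gamma)$. A hub attached to $v$ in Step 2 contributes $Tc^2(1+x_v^2)$.

Next consider an edge of $\Gamma$ whose ends have rescaled values $x$ and $x'$. Put $A=(1+x^2)(1+x'^2)$, and let $\xi'$ be an independent copy of $\xi$. A short path contributes $Tc^4K_2$ and a long path contributes $T^2c^6K_3$, where

$$
\begin{aligned}
K_2&=\mathrm E\,(x-\xi)^2(\xi-x')^2=A+4xx'+\eta,\\
K_3&=\mathrm E\,(x-\xi)^2(\xi-\xi')^2(\xi'-x')^2=2A-8xx'+\eta(2+x^2+x'^2).
\end{aligned}
$$

Set $\kappa(x,x')=K_2K_3/(2A^2)$, and let $\rho\in[-1,1]$ be as in (3.1). Since $A\ge1$ and $2+x^2+x'^2\le2A$,

$$
1-\rho^2\le\kappa(x,x')\le(1+\eta)^2-\rho^2\le\exp(3\eta-\rho^2). \tag{A.2}
$$

Step 2 ensures that every vertex of $\Gamma$ collects the same factor $(1+x_v^2)^{6M}$. Thus $\Phi(G)=KJ$, where

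$$
K=\Big(\frac{c^3}{\sqrt{2\pi}}\Big)^N(2T^3c^{10})^{M|E(\Gamma)|}(Tc^2)^{2M(3N-2|E(\Gamma)|)},\qquad J=\int_{\mathbb R^N}\omega(x)\,dx,
$$

$$
\omega(x)=\prod_{v\in V(\Gamma)}x_v^2\,e^{-c^2x_v^2/2}(1+x_v^2)^{6M}\prod_{uv\in E(\Gamma)}\kappa(x_u,x_v)^M.
$$

Under $\pi_G$, the vector $x$ has density $\omega/J$.

### A.2 The Variational Problem

Let $f(t)=6\log(1+t)-5t$ for $t\ge0$. This function increases on $[0,1/5]$ and has maximum $f(1/5)=\gamma$. With $t_v=x_v^2$, define

$$
D(x)=\gamma\alpha(\Gamma)-\sum_{v\in V(\Gamma)}f(t_v)+\sum_{uv\in E(\Gamma)}h(t_u)h(t_v).
$$

Also put $a(t)=\min\{1,h(t)/(4\gamma)\}$ and $g(t)=\gamma a(t)-f(t)$.

Given $x$, let $S$ be a random set that contains each $v\in V(\Gamma)$ independently with probability $a(t_v)$. Let $q(x)$ be the probability that $S$ is not a maximum independent set. The next lemma is a continuous formulation of the independent set problem, in the spirit of Motzkin and Straus (1965).

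**Lemma 2.** *We have $g\ge0$, and $g(t)\ge4t/5$ for $t\ge1$. Moreover,*

$$
D(x)\ge\sum_vg(t_v)+\frac\gamma2\,q(x). \tag{A.3}
$$

*Proof.* The function $h/4-f$ vanishes at zero and has derivative $(2t+9t^2+5t^3)/(1+t)^3\ge0$. Hence $f\le\min\{\gamma,h/4\}=\gamma a$, so $g\ge0$. For $t\ge1$, concavity gives $\log(1+t)\le t\log2$. Therefore $g(t)\ge-f(t)\ge(5-6\log2)t\ge4t/5$.

Since $h\ge4\gamma a$ and $16\gamma>3/2$, we have $h(t_u)h(t_v)\ge\frac32\gamma\,a(t_u)a(t_v)$. Let $e(S)$ be the number of edges of $\Gamma$ inside $S$. Then

$$
D(x)\ge\sum_vg(t_v)+\gamma\,\mathrm E\Big[\alpha(\Gamma)-|S|+\tfrac32e(S)\Big].
$$

Removing one end of every edge inside $S$ leaves an independent set, so $|S|-e(S)\le\alpha(\Gamma)$. The bracket is therefore at least $e(S)/2$. It is at least one if $S$ is independent but not maximum. This proves (A.3). ∎

### A.3 Completion of the Proof

By (A.2) and $c^2\ge10M$,

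$$
\omega(x)\le C^Ne^{\gamma M\alpha(\Gamma)}e^{-MD(x)}\prod_vx_v^2.
$$

Lemma 2 gives $D\ge\sum_vg(x_v^2)\ge0$ and $\int x^2e^{-g(x^2)}dx<\infty$. Consequently,

$$
J\le\int\omega(x)e^{(M-1)D(x)}dx\le C^Ne^{\gamma M\alpha(\Gamma)}. \tag{A.4}
$$

For a lower bound, fix a maximum independent set $I$. Restrict the integral to the region where $t_v\in[1/5,1/5+1/M]$ for $v\in I$, and $t_v\le1/(8M)$ for $v\notin I$. On this region the following estimates hold.

- We have $f(t_v)\ge\gamma-5/M$ for $v\in I$, because $f'\ge-5$. For $v\notin I$ we have $f(t_v)\ge0$.
- We have $e^{-c^2t_v/2}(1+t_v)^{6M}\ge e^{Mf(t_v)-3/2}$, because $c^2\le10M+3$ and $t_v\le1$.
- Every edge has an end outside $I$, so $\rho^2\le1/(2M)$. By (A.2), $\kappa^M\ge1/2$.

The integral of each $x_v^2$ over its range is at least $M^{-3/2}/C$. Since $M\ge2$, we obtain

$$
J\ge M^{-CN}e^{\gamma M\alpha(\Gamma)}. \tag{A.5}
$$

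Part (i) follows from (A.4) and (A.5). The same bounds give $\mathrm Ee^{(M-1)D}\le M^{CN}$ under $\pi_G$. By Jensen's inequality,

$$
\mathrm ED\le CN(\log M)/M. \tag{A.6}
$$

For part (ii), the set in the statement is $I(x)=\{v:a(t_v)\ge1/2\}$. Two sets that differ in exactly one vertex cannot both be maximum independent sets. Conditioning on $S\setminus\{v\}$ thus shows that $q\ge\min\{a(t_v),1-a(t_v)\}$ for every $v$. Hence $S=I(x)$ with probability at least $1-Nq$. If $I(x)$ is not a maximum independent set, then $q\ge1-Nq$, and (A.3) gives $D\ge\gamma/(2N+2)$. Markov's inequality and (A.6) prove (ii).

For part (iii), suppose first that $u$ lies in no maximum independent set. Then $q\ge a(t_u)$. We have $a(t)\ge t$ on $[0,1]$ and $g(t)\ge4t/5$ on $[1,\infty)$, so (A.3) gives $D\ge\gamma t_u/2$. By (A.6), $\mathrm E\beta_u^2=c^2\mathrm Et_u\le CN\log M$.

Suppose next that $u$ lies in every maximum independent set. Then $q\ge1-a(t_u)$. If $t_u\le1/25$, we have $a(t_u)\le t_u/\gamma<1/2$ and hence $D\ge\gamma/4$. By (A.6), this has probability at most $1/2$ once $M\ge CN\log M$. Therefore $\mathrm E\beta_u^2\ge c^2/50\ge M/5$. ∎

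## Appendix B: Proof of Theorem 1

We first record a standard embedding, which is also needed in Appendix C.

**Lemma 3.** *Given a planar graph $G$, one can construct in polynomial time a square grid and a model on it whose block graph is $G$. The block of one prescribed leaf of $G$ can be taken to be a single grid point.*

*Proof.* Fix a plane embedding. Replace each vertex of degree $d>3$ by a path on $d$ vertices, and attach the incident edges to these vertices in cyclic order. The new graph is planar and has maximum degree at most three. Draw it by (F3), and double all coordinates. Two grid points of the doubled drawing are now adjacent in the grid only if they are consecutive on a drawn edge.

Assign the interior points of each drawn edge to one of its ends, avoiding the prescribed leaf. For each vertex of $G$, take as its block the points that represent it and the points assigned to them. These blocks are connected and have exactly the adjacencies of $G$. ∎

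*Proof of Theorem 1(a).* The graph $G$ has treewidth at most $w$. For fixed $w$, a corresponding elimination order can be found in linear time (Bodlaender, 1996).

Start with the list of factors of $Q_G$. To eliminate $v$, multiply all polynomials in the list that involve $\beta_v$, and replace each power $\beta_v^i$ in the product by $\mathrm EZ_1^i$. Put the result in the list in place of those polynomials. At the end, the list consists of integers whose product is $\Phi(G)$.

Every polynomial that occurs has at most $w+1$ variables and degree at most $2k$ in each. It therefore has at most $(2k+1)^{w+1}$ coefficients. These are integers of absolute value at most $4^{|E(G)|}(2k)^{k^2}$, so they have polynomial bit length. ∎

*Proof of Theorem 1(b).* By (F2), every square grid is an induced minor of a member of $\mathcal H$. By Lemma 3 and transitivity, so is every planar graph.

Let $\Gamma$ be as in (F1), and take $M=M_0N^4$ with a large constant $M_0$. Let $G=G(\Gamma,M)$ have $k_0$ vertices. Apply the assumed approximation algorithm to the union of $r$ disjoint copies of $G$, where $r=k_0^{\lceil1/\epsilon\rceil}$. This graph is planar and has constant $\Phi(G)^r$. We thus obtain $\log\Phi(G)$ with error at most $(rk_0)^{1-\epsilon}/r\le1$.

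For large $M_0$, we have $1+CN\log M<\gamma M/4$. Proposition 1(i) then determines the integer $\alpha(\Gamma)$ by rounding. ∎

## Appendix C: Proof of Theorem 2

Let $\Gamma$ be as in (F1), let $u\in V(\Gamma)$, and take $M=M_0N^4$. Below, $o(1)$ denotes a quantity that tends to zero as $M_0\to\infty$, uniformly in $\Gamma$ and $u$.

Let $G=G(\Gamma,M)$ have $k$ vertices, and let $G^+$ be obtained by attaching a new leaf $j$ to $u$. By (A.1),

$$
R:=\Phi(G^+)/\Phi(G)=3+\mathrm E_{\pi_G}\beta_u^2.
$$

### C.1 Construction of the Data

In setting (a), let $H=G^+$, and let $\delta^1$ be the model in which every vertex is a block. Let $n$ be the least power of four with $n\ge p^{12}$.

In setting (b), apply Lemma 3 to $G^+$. This gives a grid $H$ and a model $\delta^1$ in which the new leaf is a single covariate, again called $j$. Let $n=4^{p^4}$.

In both settings, $M\le k<p\le n^{1/12}$. Let $\delta^0$ be $\delta^1$ without the block $\{j\}$, so that its block graph is $G$. Give the blocks of $\delta^0$ the levels $1,\dots,k$, with level one for $u$. Call this vector of levels $\beta^0$. Let $\theta^0\in\mathbb Z^p$ be the corresponding coefficient vector, which is zero outside the blocks.

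By bisection, find in polynomial time a rational $z>0$ such that

$$
\sqrt M\le n^{-3/2}(1+z^2)e^{z^2/2}\le2\sqrt M. \tag{C.1}
$$

Note that $e^{z^2/2}\le n^2$. Let $e_j$ be the $j$th unit vector, and put $\hat\theta=\theta^0+zn^{-1/2}e_j$.

Let $X$ consist of $p$ nonconstant columns of the Sylvester–Hadamard matrix of order $n$. Let $x_0$ be another nonconstant column, and set $y=X\hat\theta+x_0$. The data are centered and $X^\top X=nI_p$. The least squares estimate is $\hat\theta$, and the residual sum of squares is $n$. In setting (b), only these statistics are written down, and they have polynomial bit length.

### C.2 The Marginal Likelihoods

Let $\theta_\delta(\beta)$ be the vector with levels $\beta$ on the blocks of $\delta$ and zeros elsewhere. Let $\mathcal S_\delta$ be the subspace of all such vectors. With $s=1/\sigma$, the posterior probability of $\delta$ is proportional to the average of

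$$
W_s(\delta)=\int\exp\Big(-\frac n2\|s\hat\theta-\theta_\delta(\beta)\|^2\Big)\pi_{G_\delta}(\beta)\,d\beta\le1
$$

over the gamma law of $s^2$ with shape $a_0+n/2$ and rate $b_0+n/2$. By a Chernoff bound, this law gives probability at most $2\exp(-n^{1/3}/C)$ to the event $|s-1|>n^{-1/3}$. Until the last paragraph of Section C.3, we assume $|s-1|\le n^{-1/3}$, and all estimates are uniform in such $s$. In particular, $s^2z^2=z^2+o(1)$.

Let $d_\delta$ be the distance from $\hat\theta$ to $\mathcal S_\delta$, and let $\bar\theta_B$ be the mean of $\hat\theta$ on a block $B$. Orthogonal projection onto $\mathcal S_\delta$ gives

$$
W_s(\delta)=\frac{e^{-ns^2d_\delta^2/2}}{\Phi(G_\delta)\prod_{B\in\delta}(n|B|)^{1/2}}\;\mathrm E\big[Q_{G_\delta}(b)e^{-\|b\|^2/2}\big], \tag{C.2}
$$

where the $b_B\sim\mathrm N(s\bar\theta_B,1/(n|B|))$ are independent.

We use two crude bounds. First, $G_\delta$ is planar, so $Q_{G_\delta}$ is a product of at most $4p$ squared linear forms. At $b$, each form has mean of absolute value at most $2p$ and variance at most two. By Hölder's inequality, the product of any subset of these factors has $L^2$ norm at most $e^{Cp\log p}$. In the same way, $1\le\Phi(G_\delta)\le e^{Cp\log p}$. Second, a model is determined by its set of zeros and by the edges inside its blocks. There are therefore at most $2^{p+|E(H)|}\le16^p$ models.

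We now evaluate (C.2) for $\delta^0$ and $\delta^1$. Here $nd_{\delta^0}^2=z^2$ and $d_{\delta^1}=0$. Put

$$
U=Q_G(\beta^0)e^{-\|\beta^0\|^2/2}\ge e^{-p^3}.
$$

Consider the event that $|b_B-s\bar\theta_B|\le n^{-1/3}$ for all $B$. On this event, the levels of the blocks of $\delta^0$ are within $pn^{-1/3}$ of those in $\beta^0$. Every linear form in $Q_G$ has absolute value at least one at $\beta^0$. Hence the factor $Q_G\,e^{-\|\cdot\|^2/2}$ formed from these levels equals $U\exp\{O(p^3n^{-1/3})\}=(1+o(1))U$. Under $\delta^1$, there is the further factor

$$
b_j^2(b_j-b_u)^2e^{-b_j^2/2}=(1+o(1))\,b_j^2,\qquad\text{where}\quad \mathrm Eb_j^2=\frac{1+s^2z^2}n.
$$

The complementary event has probability at most $2p\exp(-n^{1/3}/2)$. By the Cauchy–Schwarz inequality and $n^{1/3}\ge p^4$, its contribution to any of these expectations is $o(U/n)$.

The expectation in (C.2) is thus $(1+o(1))U$ for $\delta^0$, and $(1+o(1))U(1+z^2)/n$ for $\delta^1$. It follows that

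$$
\frac{W_s(\delta^1)}{W_s(\delta^0)}=(1+o(1))\,\frac{n^{-3/2}(1+z^2)e^{z^2/2}}R \tag{C.3}
$$

and

$$
W_s(\delta^0)\ge e^{-Cp^3}n^{-k/2}e^{-z^2/2}\ge e^{-Cp^3}n^{-p-2}. \tag{C.4}
$$

### C.3 The Other Models

Suppose that $\theta^0\notin\mathcal S_\delta$. Since $\theta^0$ has integer entries, its distance from $\mathcal S_\delta$ is at least $1/\sqrt2$. Hence $d_\delta\ge1/2$ and $W_s(\delta)\le e^{-n/9}$. By (C.4), these models have total weight $o(1)W_s(\delta^0)$.

Suppose that $\theta^0\in\mathcal S_\delta$. In setting (a), the entries of $\theta^0$ are distinct and only the $j$th is zero, so $\delta\in\{\delta^0,\delta^1\}$. In setting (b), the blocks of $\delta$ partition each block of $\delta^0$, and any further blocks lie in the zero set of $\theta^0$. If $\delta\ne\delta^0$, it has $k+r$ blocks with $r\ge1$. There are two cases.

- If $j$ lies in no block, then $nd_\delta^2=z^2$. By (C.2) and (C.4), $W_s(\delta)/W_s(\delta^0)\le e^{Cp^3}n^{-1/2}$.
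- If $j$ lies in a block $B$, then $nd_\delta^2=z^2(1-1/|B|)$. The factor $b_B^2$ has $L^2$ norm at most $C(1+z^2)/n$. The Cauchy–Schwarz inequality in (C.2) gives
$$
\frac{W_s(\delta)}{W_s(\delta^0)}\le e^{Cp^3}n^{-1-r/2}(1+z^2)e^{z^2/(2|B|)}.
$$
For $r\ge2$, this is at most $e^{Cp^3}n^{-1/2}$ by (C.1). For $|B|\ge2$, it is at most $e^{Cp^3}n^{-1/2}\log n$, because $e^{z^2/4}\le n$. The remaining possibility, $r=|B|=1$, is $\delta=\delta^1$.

In setting (b) we have $n^{1/2}=2^{p^4}$, so the sum of these bounds over at most $16^p$ models is $o(1)$.

Finally, the range $|s-1|>n^{-1/3}$ contributes at most $2\cdot16^p\exp(-n^{1/3}/C)$ to the total weight of all models. This is negligible in comparison with (C.4). We conclude that $P(\delta^0\mid y)+P(\delta^1\mid y)=1-o(1)$, and that the posterior odds of $\delta^1$ against $\delta^0$ satisfy (C.3).

### C.4 The Reduction

Combine (C.1), (C.3) and Proposition 1(iii). If $u$ lies in no maximum independent set, the odds are at least $\sqrt M/(CN\log M)$, which tends to infinity. If $u$ lies in every maximum independent set, the odds are at most $C/\sqrt M$. Choose $M_0$, depending only on $\epsilon$, so that $P(\theta_j\ne0\mid y)$ exceeds $1-\epsilon$ in the first case and is less than $\epsilon$ in the second. Take it large enough also that $\delta^0$ and $\delta^1$ always have total posterior probability at least $1-\epsilon$.

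Now consider an estimate of $P(\theta_j\ne0\mid y)$ with error at most $1/2-\epsilon$.

- If the estimate is less than $1/2$, some maximum independent set contains $u$. Then $\alpha(\Gamma)=1+\alpha(\Gamma')$, where $\Gamma'$ is obtained by deleting $u$ and its neighbors.
- Otherwise, some maximum independent set omits $u$. Then $\alpha(\Gamma)=\alpha(\Gamma')$, where $\Gamma'$ is obtained by deleting $u$.

In either case, $\Gamma'$ is a smaller planar graph of maximum degree at most three. Thus at most $N$ estimates determine $\alpha(\Gamma)$, and (F1) completes the proof. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Proposition 2

**Lemma 4.** *Let $P$ be a real polynomial in $Z$ of degree less than $m$, and let $\ell$ be a linear form in $Z$ with variance in $[1,2]$. Then*

$$
\frac{\mathrm EP^2}{4m}\le\mathrm E[\ell^2P^2]\le8m\,\mathrm EP^2.
$$

*Proof.* Rotate the coordinates so that $\ell$ is a multiple of $Z_1$, and condition on the other coordinates. The function $\psi=P\sqrt{\phi_1}$ of $x=Z_1$ is a combination of the first $m$ Hermite functions. These are eigenfunctions of $-d^2/dx^2+x^2/4$ with eigenvalues $1/2,\dots,m-1/2$. Hence, in $L^2(\mathbb R)$,

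$$
\|\psi'\|^2+\tfrac14\|x\psi\|^2\le m\|\psi\|^2.
$$

This gives $\|x\psi\|^2\le4m\|\psi\|^2$. Integration by parts gives $\|\psi\|^2\le2\|x\psi\|\|\psi'\|\le2\sqrt m\,\|x\psi\|\|\psi\|$, so $\|x\psi\|^2\ge\|\psi\|^2/(4m)$. Multiplying by the variance of $\ell$ and averaging proves the lemma. ∎

We first approximate $\Psi=\mathrm E\,\Pi^2$, where $\Pi=\ell_1\cdots\ell_m$ and each $\ell_i$ has the form $Z_v$ or $Z_u+Z_v$ with $u\ne v$. Repeated forms are allowed. Build a weighted graph on $2m$ vertices, two for each $\ell_i$, in which the weight of an edge is the covariance of its two forms. All weights lie in $\{0,1,2\}$.

In the notation of (F4), Wick's formula gives $\mu_m=\Psi$. It also shows that the matchings that miss exactly two given vertices, labeled $\ell_i$ and $\ell_{i'}$, have total weight $\mathrm E[(\Pi/\ell_i)(\Pi/\ell_{i'})]$. By the Cauchy–Schwarz inequality and Lemma 4, this is at most $4m\Psi$. Summing over pairs gives $\mu_{m-1}\le8m^3\mu_m$. Log-concavity then gives $\mu_{m-i}\le(8m^3)^i\mu_m$. For $0<\epsilon\le1$ and $\lambda=\lceil16m^3/\epsilon\rceil$, we obtain

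$$
\Psi\le\lambda^{-m}\sum_i\mu_i\lambda^i\le(1+\epsilon)\Psi.
$$

Applying (F4) with all weights multiplied by $\lambda$ yields an FPRAS for $\Psi$.

Now let $G$ be as in the proposition, and put $m=k+|E(G)|$. By trying all sets of at most $r$ edges, find a partition of the vertices into two sides with at most $r$ edges inside the sides. Reverse the signs of the variables on one side. Each edge between the sides then contributes $(Z_u+Z_v)^2$. For each remaining edge, substitute

$$
(Z_u-Z_v)^2=2Z_u^2+2Z_v^2-(Z_u+Z_v)^2.
$$

This writes $\Phi(G)$ as a signed sum of at most $3^r$ moments of the form $\Psi$, with coefficients of total absolute value at most $5^r$.

By Lemma 4, exchanging one squared linear form for another changes a moment by a factor of at most $32m^2$. Each moment in the sum is therefore at most $(32m^2)^r\Phi(G)$. It suffices to estimate each with relative error $\epsilon/(160m^2)^r$ and failure probability at most $3^{-r}/4$. For fixed $r$, this takes polynomial time. ∎

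### D.2 Proof of Proposition 3

The quantity $N_v$ is the Gaussian mean square of a monic polynomial of some degree $d\ge1$. Expansion in Hermite polynomials gives $N_v\ge d!\ge1$. Moreover, $N_v$ is a polynomial in the variables that precede $v$. Integrating (5.1) in reverse order shows that it is a probability density. The ratio $\widetilde\pi_G/\pi_G=\Phi(G)/\prod_vN_v$ is positive, continuous and at most $\Phi(G)$.

As in Rossell and Telesca (2017), we express a ratio of marginal likelihoods as a posterior mean. Let $m$ and $\widetilde m$ denote the marginal likelihoods under (2.1) and (5.1). Then

$$
\frac{\widetilde m(y\mid\delta)}{m(y\mid\delta)}=\mathrm E\Big[\frac{\Phi(G_\delta)}{\prod_vN_v(\beta)}\,\Big|\,y,\delta\Big]\le\Phi(G_\delta),
$$

where the posterior is the one under (2.1).

The model $\delta_t$ is a correctly specified Gaussian linear model of fixed dimension. By minimality, its true levels are nonzero and differ on adjacent blocks, so its prior density is positive and continuous at the true parameter. Its posterior is therefore consistent for $(\beta,\sigma)$. Since the integrand is bounded, continuous and positive, the displayed ratio for $\delta_t$ converges in probability to a positive constant. Dividing the ratio for $\delta$ by the ratio for $\delta_t$ proves the claim. ∎
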